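# Banker Online Mirror Descent Revisited: A One-Identity Proof for Delayed Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Dai and Huang (2023) proved that Banker Online Mirror Descent (`Banker-OMD`) with any $(C_1,C_2)$-regular regularizer has regret $\mathcal O(\sqrt{C_1C_2}(\sqrt T+\sqrt{D\log D}))$, where $T$ is the horizon and $D$ is the total feedback delay. We give a simpler proof of this theorem and of its accompanying bound on the total investment. The algorithm, tuning and hypotheses are unchanged. We observe that the dual iterates satisfy a linear recursion, up to multiples of the all-ones vector. One inner product turns this recursion into an exact formula for the estimated regret. The formula replaces the one-step mirror descent inequality, the dual convex-combination lemma and the induction of the original proof. All our constants are explicit.

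## 1 Introduction

In an adversarial multi-armed bandit (MAB), a learner repeatedly selects an arm, observes only that arm's loss, and competes with the best fixed arm (Auer et al., 2002a). Online Mirror Descent (OMD) is a standard method for this task. Its usual analysis cancels a Bregman divergence from each round against one from the next. This requires each loss to be observed before the next decision.

Huang, Dai and Huang (2023), henceforth HDH, removed this requirement with `Banker-OMD`. Their algorithm mixes the mirror steps of rounds whose feedback has arrived, and fills any shortfall with a default action. Their main result, HDH Theorem 4.6, shows that two conditions from the non-delayed theory suffice under arbitrary unknown delays.

The original proof handles the mirror step and the mixing step by separate inequalities. The first uses a variational inequality and two three-point identities. The second uses the Bregman Pythagorean theorem, a passage to the conjugate divergence, Jensen's inequality, and a passage back. An induction then joins the two. This suggests a question:

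***Can the regret of `Banker-OMD` be read directly from its update rule?***

We show that it can.

### 1.1 Our Contribution

We prove HDH Theorem 4.6 in full (Theorem 4.3). The entire argument is in Section 4.

The main step is an exact regret decomposition (Lemma 4.1). The algorithm projects onto the simplex twice per round, but each projection only shifts the gradient of the regularizer along the all-ones vector. Such a shift vanishes when paired with a difference of two distributions. We therefore state the decomposition in terms of the *unprojected* mirror steps, for which no inequality is needed. Afterwards, we discard two sums of nonnegative divergences.

The remaining step is a scalar estimate (Lemma 4.2). Its counting idea belongs to HDH, and we give a short version with explicit constants. Appendix A.1 compares the two proofs.

### 1.2 Related Work

For `Banker-OMD`, the closest works are HDH and its preliminary version (Huang and Huang, 2021), which use the same argument. Hu et al. (2026) use the algorithm and its guarantee in a method for safe bandit learning.

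For delayed feedback more broadly, Zimmert and Seldin (2020) obtain the optimal MAB rate with a particular hybrid regularizer. Van der Hoeven et al. (2023) analyze Follow-the-Regularized-Leader in several delayed bandit problems. Joulani et al. (2013) and Ryabchenko et al. (2026) give reductions to immediate feedback. These results concern other algorithms.

For mirror descent without delays, our ingredients have precedents. Exact regret formulas in terms of Bregman divergences appear in Azoury and Warmuth (2001). It is well known that projection onto an affine set only adds a normal vector in the dual space, which makes lazy and greedy mirror descent coincide there; see McMahan (2017) for these two variants. Closest in technique are Fang et al. (2020), who mix each dual iterate with the initial one. They use the fact that $D_\Psi(y,w)-D_\Psi(x,w)$ is affine in $\nabla\Psi(w)$, which is our Eq. (6). Recently, Esposito et al. (2026) analyzed a multi-anchor OMD for delayed games through a generalized three-point inequality. Our contribution is to combine the two facts about projections and affinity into an identity for `Banker-OMD`.

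## 2 Problem Setup: Delayed Adversarial MAB

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\triangle$ be the probability simplex in $\mathbb R^K$. The $i$-th basis vector is $\mathbf 1_i$ and the all-ones vector is $\mathbf 1$. We write $p\equiv q$ if $p-q$ is a multiple of $\mathbf 1$. In that case $\langle p,x-y\rangle=\langle q,x-y\rangle$ for all $x,y\in\triangle$.

The regularizer $\Psi:\mathbb R_+^K\to\mathbb R$ is *Legendre*. This means that it is closed and convex, it is strictly convex and differentiable on the open orthant, and $\|\nabla\Psi\|$ tends to infinity at the boundary. Its Bregman divergence is
$$D_\Psi(y,w)=\Psi(y)-\Psi(w)-\langle\nabla\Psi(w),y-w\rangle\ \ge\ 0.$$
We write $\overline\Psi$ for the restriction of $\Psi$ to $\triangle$, and a star for the Fenchel conjugate.

An oblivious adversary fixes losses $l_t\in[0,1]^K$ and integer delays $d_t\ge0$ for $t\in[T]$, without showing them to the learner. In round $t$, the learner pulls an arm $A_t$. It receives $(t,l_{t,A_t})$ at the end of round $t+d_t$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $A_1,\dots,A_t$.

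**Definition 2.1.** The pseudo-regret is $\mathfrak R_T=\max_{i\in[K]}\mathbb E\big[\sum_{t=1}^T(l_{t,A_t}-l_{t,i})\big]$.

The rounds whose feedback is missing at the start of round $t$ form the set $M_t=\{s\in[t-1]:s+d_s\ge t\}$. Put
$$\mathfrak d_t=|M_t|,\qquad \mathfrak D_t=\sum_{s=1}^t\mathfrak d_s,\qquad D=\sum_{t=1}^Td_t.$$
Round $s$ belongs to at most $d_s$ of the sets $M_t$, so $\mathfrak d_t\le\mathfrak D_t\le D$.

## 3 The `Banker-OMD` Framework

We recall HDH Algorithm 2. Each round $s$ has a *scale* $\sigma_s$ and a balance of *savings* $v_s$, which may be spent once its feedback arrives.

> **Algorithm 1: `Banker-OMD` (HDH)**
>
> **Input:** a regularizer $\Psi$, a default action $x_0\in\triangle$ with positive coordinates, and a rule for choosing scales.
>
> Set $B_0=0$. For $t=1,\dots,T$:
>
> 1. Choose $\sigma_t>0$ and set $v_t\leftarrow\sigma_t$.
> 2. Let $V_t=\sum_{s\in[t-1]\setminus M_t}v_s$ be the available savings. Invest $b_t=\max\{\sigma_t-V_t,0\}$ and set $B_t=B_{t-1}+b_t$.
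> 3. For $s\in[t-1]$, choose amounts $\sigma_{t,s}\in[0,v_s]$ that vanish on $M_t$ and sum to $\sigma_t-b_t$. Update $v_s\leftarrow v_s-\sigma_{t,s}$.
> 4. Draw $A_t$ from
> $$x_t=\nabla\overline\Psi^*\Big(\frac{b_t}{\sigma_t}\nabla\Psi(x_0)+\sum_{s=1}^{t-1}\frac{\sigma_{t,s}}{\sigma_t}\nabla\Psi(z_s)\Big).$$
> 5. For each round $s$ whose feedback now arrives, compute
> $$\tilde l_s=\frac{l_{s,A_s}}{x_{s,A_s}}\mathbf 1_{A_s},\qquad z_s=\nabla\overline\Psi^*\big(\nabla\Psi(x_s)-\tilde l_s/\sigma_s\big).$$

HDH carry out Step 3 by a greedy scan, and describe a proportional alternative in their appendix. Our proof covers every choice. The number $B_T$ is the *total investment*. In the analysis, the formulas of Step 5 define $\tilde l_s$ and $z_s$ for all $s\in[T]$, whether or not the feedback arrives in time.

The point $\nabla\overline\Psi^*(\theta)$ maximizes $\langle\theta,x\rangle-\Psi(x)$ over $\triangle$ and has positive coordinates. The only active constraint is $\sum_ix_i=1$, so the Lagrange condition reads
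$$\nabla\Psi\big(\nabla\overline\Psi^*(\theta)\big)\equiv\theta. \tag{1}$$
The unprojected version of $z_t$ is the point $\tilde z_t$ of the open orthant determined by
$$\nabla\Psi(\tilde z_t)=\nabla\Psi(x_t)-\tilde l_t/\sigma_t. \tag{2}$$
The existence and positivity of these points are standard, and are needed just to state the algorithm and the next definition. Appendix B verifies them.

**Definition 3.1 (HDH).** For $C_1,C_2>0$, the pair $(\Psi,x_0)$ is *$(C_1,C_2)$-regular* if, for all $y\in\triangle$ and $t\in[T]$,
$$D_\Psi(y,x_0)\le C_1\qquad\text{and}\qquad\mathbb E[\sigma_tD_\Psi(x_t,\tilde z_t)\mid\mathcal F_{t-1}]\le C_2/\sigma_t.$$

## 4 A Direct Analysis of `Banker-OMD`

### 4.1 Beyond Inequalities: An Exact Regret Decomposition

Treat the default action as round $0$, by setting $z_0=\tilde z_0=x_0$ and $\sigma_{t,0}=b_t$. In this subsection, $v_s\ge0$ denotes the balance after round $T$. Steps 1–3 say that, for $s,t\in[T]$,
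$$\sum_{r=0}^{t-1}\sigma_{t,r}=\sigma_t,\qquad\sum_{r=1}^T\sigma_{r,0}=B_T,\qquad\sum_{r=s+1}^T\sigma_{r,s}=\sigma_s-v_s. \tag{3}$$

**Lemma 4.1 (Regret Identity).** *For any scales, on every sample path and for every $y\in\triangle$,*
$$\begin{aligned}\sum_{t=1}^T\langle\tilde l_t,x_t-y\rangle={}&B_TD_\Psi(y,x_0)+\sum_{t=1}^T\sigma_tD_\Psi(x_t,\tilde z_t)\\&-\sum_{s=1}^Tv_sD_\Psi(y,\tilde z_s)-\sum_{t=1}^T\sum_{s=0}^{t-1}\sigma_{t,s}D_\Psi(x_t,\tilde z_s).\end{aligned} \tag{4}$$

*Proof.* Applying Eq. (1) to Steps 4 and 5 gives $\sigma_t\nabla\Psi(x_t)\equiv\sum_{s=0}^{t-1}\sigma_{t,s}\nabla\Psi(z_s)$ and $\nabla\Psi(z_s)\equiv\nabla\Psi(\tilde z_s)$. Thus Eq. (2) becomes
$$\tilde l_t\equiv\sum_{s=0}^{t-1}\sigma_{t,s}\nabla\Psi(\tilde z_s)-\sigma_t\nabla\Psi(\tilde z_t). \tag{5}$$
By the definition of $D_\Psi$, every $w$ in the open orthant satisfies
$$\langle\nabla\Psi(w),x_t-y\rangle=D_\Psi(y,w)-D_\Psi(x_t,w)+\Psi(x_t)-\Psi(y). \tag{6}$$
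Take the inner product of Eq. (5) with $x_t-y$. The coefficients on its right side sum to zero, so the terms $\Psi(x_t)-\Psi(y)$ cancel:
$$\langle\tilde l_t,x_t-y\rangle=\sum_{s=0}^{t-1}\sigma_{t,s}\big[D_\Psi(y,\tilde z_s)-D_\Psi(x_t,\tilde z_s)\big]-\sigma_t\big[D_\Psi(y,\tilde z_t)-D_\Psi(x_t,\tilde z_t)\big].$$
Now sum over $t$. By Eq. (3), the total coefficient of $D_\Psi(y,\tilde z_s)$ is $B_T$ for $s=0$ and $-v_s$ for $s\ge1$. ∎

### 4.2 Counting the Cost of the Action Scales

Define $h(u)=\sqrt{\ln(1+u)/u}$ for $u>0$, and $h(0)=1$. This function is nonincreasing, because $\ln(1+u)$ is concave and vanishes at $0$. For a constant $\lambda>0$, the scales of HDH are
$$\sigma_t=\lambda\Big(\frac1{\sqrt t}+\mathfrak d_t\,h(\mathfrak D_t)\Big)^{-1}. \tag{7}$$

**Lemma 4.2.** *Let $S=\sqrt{D\ln(D+1)}$. Under Eq. (7),*
$$B_T\le\lambda(\sqrt T+2S)\qquad\text{and}\qquad\sum_{t=1}^T\frac1{\sigma_t}\le\frac2\lambda(\sqrt T+S).$$

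*Proof.* Round $t$ adds $\sigma_t$ to the balances and removes $\sigma_t-b_t$. Hence the balances total $B_{t-1}$ before round $t$. Those of missing rounds are untouched, so $V_t=B_{t-1}-\sum_{s\in M_t}\sigma_s$. Step 2 therefore reads
$$B_t=\max\Big\{B_{t-1},\ \sum_{s\in M_t\cup\{t\}}\sigma_s\Big\}. \tag{8}$$
It suffices to bound the sum in Eq. (8) for each $t$. List $M_t\cup\{t\}$ as $s_0<\dots<s_m$, where $m=\mathfrak d_t\le D$. Rounds $s_0,\dots,s_{i-1}$ are missing at round $s_i$, so $\mathfrak d_{s_i}\ge i$. Eq. (7) then gives $\sigma_{s_0}\le\lambda\sqrt T$, and $\sigma_{s_i}\le\lambda/(i\,h(D))$ for $i\ge1$. Since $\sum_{i=1}^m1/i\le2\ln(m+1)$,
$$\sum_{i=0}^m\sigma_{s_i}\le\lambda\sqrt T+\frac{2\lambda\ln(D+1)}{h(D)}=\lambda(\sqrt T+2S).$$

For the second bound, use $\mathfrak d_t=\mathfrak D_t-\mathfrak D_{t-1}$, the monotonicity of $h$, and $h(u)\le\sqrt{\ln(D+1)/u}$ on $(0,D]$:
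$$\sum_{t=1}^T\frac\lambda{\sigma_t}\le\int_0^T\frac{du}{\sqrt u}+\int_0^Dh(u)\,du\le2\sqrt T+2S.\qquad∎$$

### 4.3 The Main Theorem

**Theorem 4.3 (HDH Theorem 4.6, with explicit constants).** *Algorithm 1 with the scales in Eq. (7) satisfies*
$$B_T\le\lambda\Big(\sqrt T+2\sqrt{D\ln(D+1)}\Big).$$
*If $(\Psi,x_0)$ is $(C_1,C_2)$-regular and $\lambda=\sqrt{C_2/C_1}$, then*
$$\mathfrak R_T\le\sqrt{C_1C_2}\,\Big(3\sqrt T+4\sqrt{D\ln(D+1)}\Big).$$

*Proof.* The first claim is in Lemma 4.2. For the second, fix an arm $i$. We have $\langle\tilde l_t,x_t\rangle=l_{t,A_t}$ and $\mathbb E[\tilde l_{t,i}\mid\mathcal F_{t-1}]=l_{t,i}$. Put $y=\mathbf 1_i$ in Eq. (4), discard its nonpositive second line, and take expectations. Regularity and Lemma 4.2 give
$$\begin{aligned}\mathbb E\Big[\sum_{t=1}^T(l_{t,A_t}-l_{t,i})\Big]&\le C_1\,\mathbb E[B_T]+C_2\,\mathbb E\Big[\sum_{t=1}^T\frac1{\sigma_t}\Big]\\&\le C_1\lambda(\sqrt T+2S)+\frac{2C_2}\lambda(\sqrt T+S).\end{aligned} \tag{9}$$
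Substitute $\lambda=\sqrt{C_2/C_1}$ and maximize over $i$. ∎

**Remark 4.4.** The two assertions of HDH are the cases $\lambda=1$ and $\lambda=\sqrt{C_2/C_1}$. Writing $\ln(D+1)$ for their $\log D$ does not change the order of either bound: $\ln(D+1)\le2\ln D$ for $D\ge2$, and $S\le\sqrt T$ for $D\le1$.

## 5 Application: Delayed Adversarial MAB

As an illustration, we recover HDH Corollary 5.1. Their algorithm `Banker-TINF` uses $\Psi(x)=-2\sum_i\sqrt{x_i}$, $x_0=\mathbf 1/K$ and $\lambda=1$.

**Corollary 5.1.** *`Banker-TINF` has regret $\mathfrak R_T\le4\sqrt{KT}+6\sqrt{KD\ln(D+1)}$.*

*Proof.* We include the standard check of regularity. Since $\nabla\Psi(x_0)\equiv0$, we have $D_\Psi(y,x_0)=\Psi(y)-\Psi(x_0)\le2\sqrt K$.

The points $x_t$ and $\tilde z_t$ agree outside coordinate $A_t$. Call their values in that coordinate $p$ and $q$. Eq. (2) says $q^{-1/2}=p^{-1/2}+a$, where $0\le a\le1/(\sigma_tp)$. Thus $q\le p$, and
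$$D_\Psi(x_t,\tilde z_t)=\frac{(\sqrt p-\sqrt q)^2}{\sqrt q}=a^2p\sqrt q\le\frac1{\sigma_t^2\sqrt p}.$$
Moreover, $\mathbb E[p^{-1/2}\mid\mathcal F_{t-1}]=\sum_i\sqrt{x_{t,i}}\le\sqrt K$. The pair is therefore $(2\sqrt K,\sqrt K)$-regular. Eq. (9) holds for every $\lambda>0$, and $\lambda=1$ gives the claim. ∎

## 6 Conclusion and Future Directions

The main theorem on `Banker-OMD` follows from one linear recursion and a count of the missing rounds. We have not revisited the scale-free and linear bandit theorems of HDH, which need further task-specific estimates. Since Eq. (4) is exact, it shows which terms the regret bound discards. It would be interesting to know whether these terms can improve the dependence on $K$ in the delay term of Corollary 5.1.

# Supplementary Materials

## A More Discussions

Theorem 4.3 does not depend on this section.

### A.1 Technical Comparison with the Original Proof

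| Task | HDH | This paper |
|---|---|---|
| One mirror step | Lemma B.4: a variational inequality and two three-point identities | No separate step |
| Mixing the savings | Lemma 4.1: the Pythagorean theorem, Bregman duality twice, and Jensen's inequality | No separate step |
| Regret decomposition | Theorem 4.2: an induction using both lemmas | Pair Eq. (5) with $x_t-y$ and sum |
| Total investment | Lemma 4.5, an $\mathcal O(\sqrt D)$ bound on the number of missing rounds, and a harmonic sum | The same count, needing only $\mathfrak d_t\le D$ |
| Sum of inverse scales | The summation lemma of Auer et al. (2002b) | The usual integral comparison |

Our identity also implies HDH Theorem 4.2, whose bound retains the negative term $-\sum_sv_sD_\Psi(y,z_s)$. Indeed, $\nabla\Psi(z_s)\equiv\nabla\Psi(\tilde z_s)$, so $D_\Psi(y,\tilde z_s)-D_\Psi(y,z_s)$ is constant in $y\in\triangle$. Evaluating at $y=z_s$ shows that the constant is nonnegative.

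### A.2 Why Keep the Harmonic Sum?

The logarithm that it produces is really present in $B_T$. Take $\lambda=1$ and $T=2m$ with $m\ge2$. Split the rounds into two consecutive blocks of length $m$, and deliver each block's feedback at the end of its last round. Then $D=m(m-1)$ and $h(D)\ge1/m$.

Consider $t=m+1+i$ with $\sqrt m\le i<m$. Here $\mathfrak d_t=i$ and $\mathfrak D_t\ge D/2$, so $h(\mathfrak D_t)\le\sqrt2\,h(D)$. Also $1/\sqrt t\le i/m\le i\,h(D)$. Eq. (8) at round $T$ now gives, as $m\to\infty$,
$$B_T\ge\sum_{\sqrt m\le i<m}\frac1{3i\,h(D)}=\Omega\big(\sqrt{D\log D}\big),$$
whereas $\sqrt T=\mathcal O(D^{1/4})$.

## B Technical Details: The Iterates Are Well Defined

We use three textbook facts from Rockafellar (1970).

1. For a Legendre function, $\partial\Psi(x)$ equals $\{\nabla\Psi(x)\}$ in the interior of the domain and is empty elsewhere (Theorem 26.1).
2. For a Legendre function, $\nabla\Psi$ is a bijection from $\operatorname{int}\operatorname{dom}\Psi$ onto $\operatorname{int}\operatorname{dom}\Psi^*$, with inverse $\nabla\Psi^*$ (Theorem 26.5).
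3. For proper convex $f$ and $g$ whose domains have intersecting relative interiors, $\partial(f+g)=\partial f+\partial g$ (Theorem 23.8).

**Projected points.** By compactness and closedness, $\langle\theta,x\rangle-\Psi(x)$ has a maximizer $x$ on $\triangle$, so $\theta\in\partial\overline\Psi(x)$. The function $\overline\Psi$ is the sum of $\Psi$ and the indicator of the hyperplane $\sum_ix_i=1$. Fact 3 therefore gives $\theta\in\partial\Psi(x)+\mathbb R\mathbf 1$. By Fact 1, $x$ has positive coordinates and $\nabla\Psi(x)\equiv\theta$. Strict convexity makes the maximizer unique, so it equals $\nabla\overline\Psi^*(\theta)$. This proves Eq. (1).

**Unprojected points.** Since $\operatorname{dom}\Psi=\mathbb R_+^K$, the conjugate $\Psi^*$ is nondecreasing in each coordinate. Subtracting a nonnegative vector thus maps $\operatorname{dom}\Psi^*$ into itself, and likewise for its interior. As $\tilde l_t\ge0$, Fact 2 shows that Eq. (2) has the unique solution $\tilde z_t=\nabla\Psi^*(\nabla\Psi(x_t)-\tilde l_t/\sigma_t)$. This is the point used by HDH.
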